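\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\def\E{\mathbb E}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\XX{\mathcal X}
\def\KK{\mathcal K}
\def\DD{\mathcal D}
\def\d{\mathrm d}
\def\s{\sigma}
\def\e{\varepsilon}
\def\one{\mathbf 1}
\def\dist{\mathsf{dist}}
\def\Var{\mathsf{Var}}
\newcommand{\jb}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Detection limits for persistence-based tests of Voronoi against Laguerre tessellations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In simulations, tests based on tessellation-adapted persistence diagrams often fail to tell a Voronoi tessellation from its Laguerre counterpart. We quantify the difficulty of this problem in three dimensions, assuming that the vertices are measured with independent uniform errors of fixed size and that the Laguerre weights are iid, bounded and of order $\s$. For Poisson or Strauss generators of any intensity, the weights move the law of the persistent Betti numbers in a window of volume $N$ by $O(\s^2N)$ in Wasserstein distance. Hence, tests calibrated by a limit theorem for these numbers on the scale $\sqrt N$ have trivial asymptotic power if $\s\ll N^{-1/4}$. For Poisson generators, we show that this rate is attained by a Betti number but is not optimal. We construct a test that is consistent for $\s\gg N^{-1/3}$, and we prove that no test improves on this rate by more than a power of $\log N$.
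\end{abstract}

\maketitle

\section{Introduction}

Random tessellations are standard models for foams and polycrystals. One of the first decisions in fitting such a model is whether a Voronoi tessellation suffices or whether the cells need individual weights, which leads to a Laguerre tessellation. Since imaging large samples is expensive, it is important to know how many cells this decision requires.

Hirsch, Krebs and Redenbach \cite{hkr} introduced persistence diagrams that respect the face structure of a tessellation. Building on \cite{bchs,kh}, they proved functional central limit theorems for localized persistent Betti numbers in a model with noisy vertices, and they derived goodness-of-fit tests. Their simulations show a marked contrast \cite[Table 1]{hkr}. With 300 cells and a binomial Voronoi null model, the persistence test detects a Strauss interaction between the generators in 91.7\% of the runs, but it detects Laguerre weights in only 9.7\%. Face areas and face inradii also do poorly against the weights. The search for the most powerful statistic is left open in \cite{hkr}. This raises two questions. Can a better choice of persistence statistic remove the weakness? If not, is the weakness due to the method or to the data?

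The existing theory does not answer these questions. If a tessellation is known exactly, then the Voronoi property can be checked deterministically \cite{ab,hart}, and the weight distribution of a Poisson--Laguerre model can be estimated \cite{jjv1,jjv2}. Functional limit theorems for the statistics behind these estimators were recently obtained in \cite{bgh}. These works involve neither vertex errors nor shrinking alternatives. Minimax results for persistence diagrams \cite{bmmz,hkk} concern samples of independent diagrams. To our knowledge, no detection rates are known for a single large tessellation with noisy vertices.

We answer both questions in the noise model of \cite{hkr}. Let $\s$ be the size of the weights, which we take to be iid and bounded.

First, we prove a lower bound for all statistics that change little when a few faces are edited. This class contains the persistent Betti numbers, jointly at all levels and with or without localization. Although the weights move a typical vertex by order $\s$, their effect on the law of such a statistic is only of order $\s^2$ per cell. Therefore, tests that rest on a central limit theorem for these statistics need at least order $\s^{-4}$ cells. This holds for Poisson and Strauss generators, without any restriction on the intensity.

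Second, we show that for Poisson generators the order $\s^{-4}$ is attained by a Betti number in degree zero.

Third, again for Poisson generators, we show that the optimal sample size is $\s^{-3}$, up to logarithmic factors. The additional information sits in rare pairs of generators at distance of order $\s$. The wall between such a pair is displaced by order one, which can produce a cell that no Voronoi tessellation explains, even after allowing for the noise. The main work is to prove that nothing else in the data is substantially more informative.

Both lower bounds use Lindeberg's idea of changing one input at a time. The key observation is that, given all other generators, the likelihood of one weight is the volume of a Boolean combination of balls whose squared radii grow at the same speed. We analyze this volume through the decomposition by radical planes, which is familiar from work on unions of balls and on the Kneser--Poulsen problem \cite{csikos,edel}, and through the Brunn--Minkowski inequality.

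\section{Model and main results}
\label{mod_sec}

We write $B_r(x)$ for the closed ball of radius $r$ around $x\in\R^3$ and put $W_n:=[0,n]^3$. Let $\XX=\{X_i\}_{i\ge1}$ be a stationary Strauss process in $\R^3$. That is, for some $\tau,r_0>0$ and $\gamma\in[0,1]$,
\begin{equation}
\label{gnz}
\E\sum_{x\in\XX}g(x,\XX\setminus\{x\})=\E\int g(x,\XX)\kappa(x,\XX)\,\d x,\qquad \kappa(x,\XX):=\tau\gamma^{\#(\XX\cap B_{r_0}(x))},
\end{equation}
for all measurable $g\ge0$; see \cite{der}. By \emph{Poisson generators} we mean the case $\gamma=\tau=1$. Other Poisson intensities reduce to this one by scaling.

Let $U,U_1,U_2,\dots$ be iid and independent of $\XX$, with $|U|\le1$, $\E U=0$ and $\E U^2>0$. For $\s\in[0,1]$, we give $X_i$ the \emph{weight} $w_i:=\s U_i$, which corresponds to the Laguerre radius $\sqrt{1+\s U_i}$. Centering $U$ is no restriction, since a common shift of the weights has no effect. The cell of $X_i$ is the set of $y\in\R^3$ at which $X_i$ attains the minimal \emph{power}
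$$t(y):=\min_j\big(|y-X_j|^2-w_j\big).$$
Almost surely, any four generators are affinely independent and no five have equal power at a common point. Thus, the tessellation is normal: each $q$-face lies in exactly $4-q$ cells, see \cite{lz}. We write $\P_\s$ and $\E_\s$ for probabilities and expectations. The null hypothesis $\s=0$ is the Voronoi model.

\subsection{The measured complex}
As in \cite[Section 2.4]{hkr}, every vertex $P$ is measured as $P+\eta_P$, where the $\eta_P$ are iid uniform in $B_{h_0}(o)$. The radius $h_0>0$ is arbitrary but fixed. We record a vertex by its measured position. For $q=1,2,3$, we record a $q$-face by the set of records of its $(q-1)$-faces. The data are the complex $\KK_n$ of all recorded faces whose measured vertices lie in $W_n$. Hence, the incidences are known exactly, whereas the generators are not observed.

\subsection{Stable statistics}
For $M\ge0$ and two finite recorded complexes $K,K'$, let $d_M(K,K')$ be the number of faces of $K\cup K'$ that have a vertex within distance $M$ of a vertex of a face in $K\triangle K'$. A measurable map $F$ with values in a normed space is \emph{$M$-stable} if
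$$\|F(K)-F(K')\|\le d_M(K,K')\qquad\text{for all }K,K'.$$
A $1$-Lipschitz function of an $M$-stable statistic is $M$-stable. There are two main examples.

\begin{enumerate}
\item \textbf{Persistent Betti numbers.} In the tessellation-adapted filtration of \cite{hkr}, a face enters at the radius of the smallest ball containing its measured vertices. In terms of cycle and boundary spaces,
$$\beta_q^{b,d}(K)=\dim Z_q(K_{\le b})-\dim\big(Z_q(K_{\le b})\cap B_q(K_{<d})\big).$$
Adding one face increases each of the two terms by $0$ or $1$, as in \cite{hst}. Both $K$ and $K'$ arise from the subcomplex $K\cap K'$ by adding faces. So the whole family $(\beta_q^{b,d})_{q,b,d}$ is $0$-stable in the supremum norm.

\item \textbf{Sums of local scores.} Suppose that $\xi(f,K)\in[0,1]$ depends only on $f$ and on the faces of $K$ with a vertex within distance $M$ of a vertex of $f$. Then $\sum_{f\in K}\xi(f,K)$ is $M$-stable, and so is any family of such sums in the supremum norm. This covers the numbers of faces with large inradius or large area, the localized persistent Betti numbers and the number of localized features with a long lifetime, provided that they are computed from the measured vertices.
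\end{enumerate}

The limit theorems in \cite{hkr} also involve an eccentricity cut-off. It refers to the generators and is therefore not a function of the data. We omit it, as do the simulations in \cite{hkr}.

\subsection{Detection rates}
Throughout, $c,C>0$ denote constants that may depend on $\tau,\gamma,r_0,h_0,M$ and the law of $U$, and that may change from line to line.

\begin{theorem}[Lower bound for stable statistics]
\label{stab_thm}
Let $\XX$ be a stationary Strauss or Poisson process and let $M\ge0$.
\begin{enumerate}
\item For all $n\ge1$, $\s\in[0,1]$ and all real-valued $M$-stable $F$,
$$\big|\E_\s F(\KK_n)-\E_0F(\KK_n)\big|\le C\s^2|W_n|.$$
\item Let $\s_n=o(|W_n|^{-1/4})$, let $F_n$ be $M$-stable and let $m_n$ be deterministic. Suppose that under $\P_0$ the variables $|W_n|^{-1/2}(F_n(\KK_n)-m_n)$ converge in distribution with respect to a metric that is dominated by the norm. Then they have the same limit under $\P_{\s_n}$.
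\end{enumerate}
\end{theorem}

Part (2) applies to the Skorokhod metric. Consider any test that rejects when the normalized statistic falls in a continuity set of its null limit, which is how the tests in \cite{hkr} are built. By part (2), its power against $\s_n$ converges to its asymptotic level. This is true however the levels, the degree and the continuous functional are chosen.

The exponent in Theorem \ref{stab_thm} cannot be improved. Note that $\beta_0^{0,0}(\KK_n)$ is the number of measured vertices in $W_n$.

\begin{theorem}[Sharpness]
\label{sharp_thm}
For Poisson generators, $\Var_\s\big(\beta_0^{0,0}(\KK_n)\big)\le C|W_n|$ for all $n\ge1$ and $\s\le1$. Moreover,
$$\frac{\E_\s\beta_0^{0,0}(\KK_n)}{|W_n|}=\frac{24\pi^2}{35}\Big(1-\frac\pi4\Big(\frac{4\pi}3\Big)^{1/3}\Gamma\Big(\frac83\Big)\E[U^2]\,\s^2\Big)+O(\s^3).$$
\end{theorem}

By Chebyshev's inequality, rejecting for small values of $\beta_0^{0,0}$ gives a test of any prescribed level that is consistent when $\s_n\to0$ and $\s_n|W_n|^{1/4}\to\infty$. Our last result concerns arbitrary tests. It identifies $|W_n|^{-1/3}=1/n$ as the optimal rate, up to logarithmic factors.

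\begin{theorem}[Optimal detection rate]
\label{opt_thm}
Consider Poisson generators.
\begin{enumerate}
\item There is a test, depending only on $\KK_n$ and $h_0$, that almost surely does not reject under $\P_0$. For $\s\le c$ and $n\ge C$, it rejects with $\P_\s$-probability at least $1-\exp(-c\s^3|W_n|)$.
\item For all $n\ge3$ and $\s\in[0,1]$,
$$\sup_A\big|\P_\s(\KK_n\in A)-\P_0(\KK_n\in A)\big|\le C\s n(\log n)^C+C/n,$$
where $A$ ranges over all measurable sets of complexes.
\end{enumerate}
\end{theorem}

For instance, take $\s_n=|W_n|^{-0.3}$. Then the persistent Betti numbers are asymptotically indistinguishable from those of the Voronoi model on the central limit scale, although the two models can be told apart with vanishing error probability.

\section{Concluding remarks}

For small Laguerre weights and noisy vertices, tuning a stable statistic within a test based on the central limit theorem cannot improve the rate $|W_n|^{-1/4}$. For Poisson generators, this loss is due to the method, since the data support the rate $|W_n|^{-1/3}$. The comparison is asymptotic. The constant in Theorem \ref{opt_thm}(1) is very small, and we make no claim about samples of a few hundred cells.

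Several questions remain. We do not know whether the logarithmic factor in Theorem \ref{opt_thm}(2) is needed, and we have not tracked the constants as $h_0\to0$. Theorem \ref{stab_thm} also leaves open whether rare events in the persistence diagram itself could lead to a better rate.

\section*{Supplementary material}

\section{Insertion of a single generator}
\label{ins_sec}

The lower bounds rest on three preparatory steps: i) we localize the effect of one additional generator, ii) we compute the likelihood of its weight, and iii) we interpolate between $\P_0$ and $\P_\s$. We assume $\s>0$ from now on. To define all measured complexes on one probability space, we attach an independent noise vector to each quadruple of generators.

Let $\omega$ be a configuration in general position with weights in $[-\s,\s]$, and let $t$ be its power function. Put
$$a_y(x):=t(y)-|x-y|^2.$$
A new generator at $x$ with weight $w$ receives the cell $\{y\colon a_y(x)+w\ge0\}$. Let $S(x,w)$ be the set of old vertices $v$ with $a_v(x)+w>0$. For each $w$, we ignore the null set of $x$ for which the enlarged configuration is not in general position.

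The map $y\mapsto a_y(x)$ is affine on each old cell. Hence, nothing changes if $S(x,w)=\varnothing$. Otherwise, the vertices in $S=S(x,w)$ disappear, and a new vertex $P_e(x,w)$ appears on each edge in the set $\partial S$ of edges with exactly one endpoint in $S$. Since each old cell is cut by a half-space, the new incidences are determined by $\omega$ and $S$.

\subsection{Localization}
For $z\in\Z^3$, let $R_z$ be the smallest integer $r\ge10+h_0+r_0+M$ such that every ball of radius $r$ centered in $B_{100r}(z)$ contains a generator. We take $M=0$ when no stable statistic is involved. Let $N_z$ be the sum of $R_z$ and the number of generators in $B_{100R_z}(z)$. Let $\e_z$ be the minimum of $1$ and the smallest distance between two of these generators. These quantities do not depend on the weights.

\begin{lemma}[Localization]
\label{loc_lem}
Let $z\in\Z^3$ and $R=R_z$.
\begin{enumerate}
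\item We have $t\le R^2+1$ on $B_{100R}(z)$, and at most $CN_z^4$ faces meet $B_{10R}(z)$. Suppose that $|w|\le1$ and that the cell of $(x,w)$ meets $z+[0,1)^3$. Then $x\in B_{2R}(z)$, and all faces affected by the insertion lie in $B_{7R}(z)$. The complex $\KK_n$ changes by at most $CN_z^4$ in $d_M$, and it does not change if $\dist(z,W_n)>8R$.
\item For the process $\XX$, we have $\P(N_z>s)\le C\exp(-cs^{3/4})$. Moreover, for each $k\ge0$ there is $C_k<\infty$ with
\begin{equation}
\label{sum_eq}
\sum_{z\in\Z^3}\E\big[N_z^k\e_z^{-1}\one\{\dist(z,W_n)\le8R_z\}\big]\le C_kn^3.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Part (1).} The bound on $t$ follows from the definition of $R$. Hence, a point of $B_{100R}(z)$ that lies in an old or new cell is within distance $\sqrt{R^2+2}\le1.01R$ of the generator of that cell. By convexity, cells meeting $B_{90R}(z)$ have diameter at most $3R$. So $x\in B_{2R}(z)$, the new cell lies in $B_{4R}(z)$, and the faces meeting it lie in $B_{7R}(z)$. The faces counted by $d_M$ meet $B_{10R}(z)$. Each face meeting this ball is determined by at most four generators in $B_{100R}(z)$. The last claim follows from $h_0\le R$.

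\textbf{Part (2).} A large ball of radius $r$ contains $m\ge cr^3$ unit balls at distance more than $r_0$ from each other and from its complement. Keep only the configurations with at most one point in each unit ball, and none elsewhere, in the partition function of the DLR equations \cite{der}. This shows that the large ball is empty with probability at most $(1+\tau|B_1(o)|)^{-m}$. If $R_z>r$ for a large integer $r$, then one of a bounded number of fixed balls of radius $r/2$ is empty. Thus, $\P(R_z>r)\le C\exp(-cr^3)$.

Since $\kappa\le\tau$, iterating \eqref{gnz} bounds the $j$th factorial moment density by $\tau^j$. Therefore, $\E\exp(\#(\XX\cap B))\le\exp(2\tau|B|)$ for every ball $B$. Taking $r$ of order $s^{1/4}$ gives the tail bound for $N_z$.

Similarly, $B_{100r}(z)$ contains two generators within distance $s$ with probability at most $Cr^3s^3$. So $\E[\e_z^{-2}\one\{R_z=r\}]\le Cr^3$. By the Cauchy--Schwarz inequality on each event $\{R_z=r\}$, we get $\E[N_z^k\e_z^{-1}]<\infty$ for all $k$. By stationarity, the sum in \eqref{sum_eq} is at most $\E[N_o^k\e_o^{-1}(n+16R_o+1)^3]$.
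\end{proof}

In particular, if $F$ is $M$-stable or takes values in $[0,1]$, then inserting $(x,w)$ changes $F(\KK_n)$ by at most
\begin{equation}
\label{dom_eq}
C\sup_{z\in\Z^3}N_z^4\,\one\{|x-z|\le2R_z,\ \dist(z,W_n)\le8R_z\}.
\end{equation}
By \eqref{sum_eq}, the expected integral over $x$ of \eqref{dom_eq}, or of its square, is at most $Cn^3$.

\subsection{The likelihood of one weight}
The \emph{outcome} of an insertion with $S\ne\varnothing$ is $D=(S,(\zeta_e)_{e\in\partial S})$, where $\zeta_e$ is the measured position of $P_e$. Together with $\omega$ and the old noise, it determines the new data, which we denote by $\KK_n^D$. Let $\nu$ be the measure on outcomes that sums over $S$ and integrates each $\zeta_e$ against $\d\zeta_e/|B_{h_0}(o)|$. If $x$ is distributed according to $\kappa(x,\omega)\,\d x$, then the outcome has the $\nu$-density
$$L_D(w):=\int_{\Omega_D(w)}\kappa(x,\omega)\,\d x,$$
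where
$$\Omega_D(w):=\big\{x\colon S(x,w)=S,\ |P_e(x,w)-\zeta_e|<h_0\text{ for all }e\in\partial S\big\}.$$
Let $\DD_z$ be the set of outcomes for which the lexicographically smallest vertex of $S$ lies in $z+[0,1)^3$ and $|\Omega_D(w)|>0$ for some $|w|\le\s$. By Lemma \ref{loc_lem},
\begin{equation}
\label{mass_eq}
\int_{\DD_z}L_D(w)\,\nu(\d D)\le CR_z^3\qquad\text{for }|w|\le\s.
\end{equation}

Fix $D\in\DD_z$. For $e\in\partial S$, the segment $e\cap B_{h_0}(\zeta_e)$ has positive length. Call its endpoints $y_e^+$ and $y_e^-$, where $y_e^+$ is nearer to the endpoint of $e$ in $S$. Let $Y^+$ consist of $S$ and the points $y_e^+$. Let $Y^-$ consist of the other vertices in $B_{7R_z}(z)$ and the points $y_e^-$. These sets are disjoint, and $Y_D:=Y^+\cup Y^-$ has at most $CN_z^4$ elements. Since $y\mapsto a_y(x)$ is affine on edges, Lemma \ref{loc_lem} gives, for $|w|\le\s$ and up to a null set,
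\begin{equation}
\label{bool_eq}
\Omega_D(w)=\Big\{x\colon\min_{y\in Y^+}a_y(x)>-w\ge\max_{y\in Y^-}a_y(x)\Big\}.
\end{equation}
We use \eqref{bool_eq} to define $\Omega_D(w)$ and $L_D(w)$ for all real $w$.

For $y\ne y'$, the function $a_y-a_{y'}$ is affine and nonconstant. So, for $y\in Y_D$,
$$G_y:=\big\{x\colon a_{y'}(x)\ge a_y(x)\ge a_{y''}(x)\text{ for all }y'\in Y^+,\ y''\in Y^-\big\}$$
is a convex polyhedron that does not depend on $w$. Write $m^+$ and $m^-$ for the minimum and the maximum in \eqref{bool_eq}. The indicator of $\Omega_D(w)$ equals $\one\{m^+\ge m^-\}(\one\{m^+>-w\}-\one\{m^->-w\})$. Splitting according to the point at which $m^\pm$ is attained yields
\begin{equation}
\label{dec_eq}
L_D(w)=\sum_{y\in Y^+}V_y(t(y)+w)-\sum_{y\in Y^-}V_y(t(y)+w),
\end{equation}
where
$$V_y(s):=\int_{G_y}\one\{|x-y|^2<s\}\kappa(x,\omega)\,\d x.$$

We will bound $L_D$ pointwise and then integrate over $D$. Treating the edges of $\partial S$ separately would cost a factor that is exponential in $\#\partial S$. The next lemma avoids this. Let $\mu$ be the sum of the counting measure on the vertices and the length measure on the edges of the tessellation of $\omega$.

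\begin{lemma}[Size of the outcome space]
\label{size_lem}
We have $\nu(\DD_z)\le CN_z^C$. Moreover, for $1\le k\le3$ and measurable $g\ge0$,
$$\int_{\DD_z}\sum_{\substack{y_1,\dots,y_k\in Y_D\\ \text{distinct}}}g(y_1,\dots,y_k)\,\nu(\d D)\le CN_z^C\int_{B_{7R_z}(z)^k}g\,\d\mu^{\otimes k}.$$
\end{lemma}

\begin{proof}
Let $m\le CN_z^4$ be the number of edges in $B_{7R_z}(z)$. Choose at most $CN_z^C$ points, including all vertices in this ball, that cut these edges into pieces of length at most $h_0/m$. For each chosen point $y$, the quantity $a_y(x)+w$ is an affine function of $(x,|x|^2-w)\in\R^4$. Since $j$ affine functions on $\R^4$ have $O(j^4)$ sign patterns, at most $CN_z^C$ patterns occur.

A pattern determines $S$ and the piece containing each $P_e$. It therefore confines each $\zeta_e$ to a fixed ball of radius $h_0(1+1/m)$. Any product of the normalized volumes of these balls is at most $(1+1/m)^{3m}\le\exp(3)$. This proves the first claim.

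For the second claim, each $y_i$ is a vertex or a point $y_e^\pm$ in the relative interior of an edge $e$. There are at most $CN_z^C$ ways to choose these labels. Let $(s,\rho)$ be the axial and radial coordinates of $\zeta_e$ with respect to $e$, and put $u:=\sqrt{h_0^2-\rho^2}\le h_0$. Interior points $y_e^\pm$ have axial coordinates $s\mp u$, and $\d\zeta_e$ projects to $2\pi u\,\d u\,\d s$. So $s-u$ and $s+u$ have bounded densities, both individually and jointly. Integrating out the remaining $\zeta_e$ as above completes the proof.
\end{proof}

\subsection{Interpolation}
For $\theta\in[0,1]$, declare each generator \emph{active} independently with probability $\theta$. Active generators have weight $\s U_i$, and the others have weight $0$. We write $\E^\theta$ for the expectation when $\omega$ is this configuration, and we set
$$\Delta_D:=\E_U L_D(\s U)-L_D(0),$$
where $\E_U$ averages over $U$ only.

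\begin{lemma}[Interpolation formula]
\label{int_lem}
If $F$ is real-valued and $M$-stable, or measurable with values in $[0,1]$, then
$$\E_\s F(\KK_n)-\E_0F(\KK_n)=\int_0^1\E^\theta\sum_{z\in\Z^3}\int_{\DD_z}\Delta_D\big(F(\KK_n^D)-F(\KK_n)\big)\,\nu(\d D)\,\d\theta.$$
\end{lemma}

\begin{proof}
Write $\bar F(\omega)$ for the mean of $F(\KK_n)$ over the noise. First, allow only the generators in $B_k(o)$ to be active. Given the locations, the mean of $\bar F$ is then a polynomial in $\theta$. By the Margulis--Russo formula, its derivative is the sum over these generators of the mean effect of activating one of them. By \eqref{gnz}, the expectation of this derivative is
$$\E^\theta\int_{B_k(o)}\Big(\E_U\bar F\big(\omega\cup\{(x,\s U)\}\big)-\bar F\big(\omega\cup\{(x,0)\}\big)\Big)\kappa(x,\omega)\,\d x.$$
Integrate over $\theta$ and let $k\to\infty$. For fixed $x$, the observed complexes are eventually independent of $k$. The integrand is dominated by a multiple of \eqref{dom_eq}. Also, $|\bar F|$ is dominated by $|F(\varnothing)|+C\sum_zN_z^4$, where $z$ ranges over a bounded neighborhood of $W_n$. So dominated convergence applies. Finally, subtract $\bar F(\omega)$ from both terms and use the definition of $L_D$.
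\end{proof}

\section{Proof of Theorem \ref{stab_thm}}

The geometric input is that $L_D$ has an essentially Lipschitz derivative, however short the edges and however small the angles are. The reason is Archimedes' observation that the area of a spherical cap is linear in its height. We put $\jb s:=|s|+\s$.

\begin{lemma}[Second-order bound]
\label{two_lem}
For $D\in\DD_z$, we have $|\Delta_D|\le CN_z^C\e_z^{-1}\s^2$.
\end{lemma}

\begin{proof}
Fix $y\in Y_D$ and put $V:=V_y$ and $T:=t(y)\ge-\s$. The point $y$ lies in at least two cells, and their generators are within distance $\sqrt{T+\s}$ of $y$. So $\e_z\le2\jb T^{1/2}$. By \eqref{dec_eq}, it suffices to show that
\begin{equation}
\label{two_eq}
|\E_UV(T+\s U)-V(T)|\le CN_z^C\s^2\jb T^{-1/2}.
\end{equation}
The function $V$ vanishes on $(-\infty,0]$. In polar coordinates,
$$V'(\rho^2)=\frac\rho2\int_{\mathbb S^2}\one_{G_y}(y+\rho u)\,\kappa(y+\rho u,\omega)\,\d u.$$
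If $T\le2\s$, then $|V'|\le C\sqrt\s$ on $[T-\s,T+\s]$, and \eqref{two_eq} follows.

Now let $T>2\s$ and $\rho^2\in[T-\s,T+\s]$. The integrand takes values in $[0,\tau]$. It is a function of at most $CN_z^C$ indicators $\one\{y+\rho u\in B\}$, where $B$ is a half-space or a ball $B_{r_0}(x_j)$ around a generator. Each indicator describes a cap $\{u\colon u\cdot u_0\ge b(\rho)\}$ with a fixed unit vector $u_0$.

For a half-space, $b$ is a multiple of $1/\rho$, so that $b'=-b/\rho$. For a ball, put $l:=|x_j-y|$. Then
$$b(\rho)=\frac{\rho^2+l^2-r_0^2}{2\rho l},\qquad b'=\frac1l-\frac b\rho,$$
and $l^2\ge T-\s\ge T/2$ by the definition of $t(y)$. In both cases, $|b'|\le3/\sqrt T$ whenever $|b|\le1$.

The caps with a common axis are nested, and they have area $2\pi(1-b)$ for $|b|\le1$. Hence, $V'(\rho^2)$ is Lipschitz in $\rho$ with constant $CN_z^C$. So $V'$ oscillates by at most $CN_z^C\s/\sqrt T$ on $[T-\s,T+\s]$. Since $\E U=0$, this gives \eqref{two_eq}.
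\end{proof}

\begin{proof}[Proof of Theorem \ref{stab_thm}]
\textbf{Part (1).} By Lemmas \ref{loc_lem}, \ref{size_lem} and \ref{two_lem}, the $z$th term in Lemma \ref{int_lem} is at most
$$C\s^2N_z^C\e_z^{-1}\one\{\dist(z,W_n)\le8R_z\}$$
in absolute value. Now apply \eqref{sum_eq}.

\textbf{Part (2).} Let $\varphi$ be bounded and $1$-Lipschitz for the given metric. Then the statistic $n^{3/2}\varphi(n^{-3/2}(F_n-m_n))$ is $M$-stable. By part (1), the expectations of $\varphi(n^{-3/2}(F_n-m_n))$ under $\P_0$ and $\P_{\s_n}$ differ by at most $C\s_n^2n^{3/2}$, which tends to $0$.
\end{proof}

\section{Proof of Theorem \ref{sharp_thm}}
\label{sharp_sec}

For a submersion $f$, we write $\delta(f)$ for the surface measure on $\{f=0\}$ divided by the normal Jacobian. By the coarea formula, integrals against $\delta(f)$ can be computed by first integrating over any group of variables in which $f$ is a submersion. For four, respectively three, affinely independent generators $(x_j,w_j)$, the measure
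\begin{equation}
\label{leray_eq}
J\prod_j\delta\big(|y-x_j|^2-w_j-t\big)\,\d y\,\d t
\end{equation}
is the unit mass at their point of equal power, respectively the length measure on their line of equal power, with $t$ recording that power. Here, $J$ is $48$ times the volume of their tetrahedron, respectively $8$ times the area of their triangle.

\begin{proof}[Proof of Theorem \ref{sharp_thm}]
Given $\omega$, the statistic is a sum of independent indicators, so its mean conditional variance is at most its mean, which is at most $Cn^3$. The variance of its conditional mean is at most $Cn^3$ by the Poincar\'e inequality \cite[Theorem 18.7]{lp} and \eqref{dom_eq}.

Independent displacements preserve the vertex intensity $\lambda(\s)$, so the mean is $\lambda(\s)|W_n|$. As in \cite{lz}, the Mecke formula and \eqref{leray_eq} give
$$\lambda(\s)=\frac1{24}\int\exp\Big(-\frac{4\pi}3\E(t+\s U)_+^{3/2}\Big)\,\E I(t+\s U_1,\dots,t+\s U_4)\,\d t,$$
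where $I(s_1,\dots,s_4):=\int J\prod_j\delta(|x_j|^2-s_j)\,\d x_1\cdots\d x_4$. By scaling, $I(t,t,t,t)$ is a constant multiple of $t_+^{7/2}$. The range $t<2\s$ contributes $O(\s^{9/2})$.

Let $t\ge2\s$ and $s_1,\dots,s_4\in[t-\s,t+\s]$. Fix $x_2,x_3,x_4$, let $A$ be the area of their triangle and let $d$ be the distance of its plane from $o$. Integration over $x_1$ gives
$$\int J\,\delta(|x_1|^2-s_1)\,\d x_1=16\pi A\big(s_1+d^2-(d-\sqrt{s_1})_+^2\big).$$
We have $(d-\sqrt{s_1})_+^2\le4\s^2/t$. If this term is nonzero, then $d^2>t-\s$, so the triangle lies in a disk of radius $\sqrt{2\s}$ and $A\le2\pi\s$. The other three integrations have total mass at most $Ct^{3/2}$. Hence, $I$ is affine in each argument up to an error $O(\s^3\sqrt t)$. Averaging one argument at a time, we obtain
$$\E I(t+\s U_1,\dots,t+\s U_4)=I(t,t,t,t)+O(\s^3\sqrt t).$$
Moreover, by Jensen's inequality and Taylor's formula,
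$$0\le\frac{4\pi}3\big(\E(t+\s U)^{3/2}-t^{3/2}\big)=\frac\pi2\E[U^2]\s^2t^{-1/2}+O(\s^3t^{-3/2}).$$
Therefore,
$$\frac{\lambda(\s)}{\lambda(0)}=1-\frac\pi2\E[U^2]\s^2\,\frac{\int_0^\infty t^3\exp(-4\pi t^{3/2}/3)\,\d t}{\int_0^\infty t^{7/2}\exp(-4\pi t^{3/2}/3)\,\d t}+O(\s^3).$$
The ratio of the integrals is $(4\pi/3)^{1/3}\Gamma(8/3)/2$. Finally, $\lambda(0)=24\pi^2/35$ is the classical vertex intensity of the Poisson--Voronoi tessellation.
\end{proof}

\section{Proof of Theorem \ref{opt_thm}}

From now on, the generators are Poisson, so that $\kappa=1$.

\subsection{Construction of the test}
The \emph{star} of a cell consists of the cell and its faces, together with the edges leaving its vertices and their endpoints. The distance between two stars is the minimum, over all combinatorial isomorphisms, of the largest displacement of a vertex. It is infinite if there is no isomorphism. A \emph{Voronoi star} is the star of a cell in some normal Voronoi tessellation with bounded cells.

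The test inspects the cells of $\KK_n$ all of whose vertices have four edges in $\KK_n$. It rejects if one of their measured stars has distance more than $h_0$ from the set of Voronoi stars. Under $\P_0$, this almost surely does not happen. To bound the power, we use the reflection property that underlies the recognition results in \cite{ab,hart}.

\begin{proof}[Proof of Theorem \ref{opt_thm}, part (1)]
Fix a Voronoi tessellation with bounded cells whose generators are in general position and include $o$. Let $C_o$ be the cell of $o$ and let $[v,v']$ be one of its edges. Choose $p_0\in\R^3$ such that the half-space $\{y\colon2p_0\cdot y\ge1\}$ contains $v$ and $v'$ in its interior and contains no other vertex of $C_o$. Its boundary splits $C_o$ into two cells. Let $C^+$ be the one containing $[v,v']$, and let $\mathcal S$ be its star. Note that $o\notin C^+$.

We claim that $\mathcal S$ is not a limit of Voronoi stars. Consider an edge $e$ of a Voronoi cell. The generators of the three cells around $e$ are mirror images of each other in the three walls containing $e$. So the product of the three reflections, taken in cyclic order starting from the given cell, fixes its generator. Each of these walls is spanned by $e$ and one further edge at a given endpoint of $e$. Thus, the product depends continuously on the star.

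Suppose that Voronoi stars converge to $\mathcal S$. Their generators lie in their cells, so a subsequence converges to some $x\in C^+$. For each of the three edges $e$ of $C^+$ at $v$, the limiting product is the one from the original tessellation, and it fixes both $x$ and $o$. A product of three reflections in planes through a common line is a reflection in a plane through that line. Hence, $x$ lies in the plane spanned by $e$ and $o$. The three planes obtained in this way meet in the line through $o$ and $v$. The same argument applies at $v'$. As $o,v,v'$ are not collinear, we get $x=o$, which contradicts $o\notin C^+$.

After a dilation, we may therefore assume that $\mathcal S$ has distance more than $3h_0$ from the Voronoi stars. Choose $r$ so large that $B_r(o)$ contains the $2h_0$-neighborhood of $\mathcal S$ and that generators outside $B_r(o)$ with weights in $[-1,1]$ have no influence on this neighborhood. We may assume that no generator lies on $\partial B_r(o)$. Choose $c_0>0$ with $\P(U_1-U_2\ge c_0)>0$.

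For small $\delta>0$, consider the event that the Poisson process in $B_r(o)$ consists of exactly the following points.
\begin{enumerate}
\item[a)] There is one point within distance $\delta$ of each generator of the fixed tessellation in $B_r(o)$. We call the point near $o$ $(x,\s U)$.
\item[b)] There is one further point $(x',\s U')$, with $U-U'\ge c_0$ and $x'=x+\s(U-U')p$ for some $p\in B_\delta(p_0)$.
\end{enumerate}
The admissible positions of $x'$ have volume at least $(c_0\delta\s)^3$. So, for fixed $\delta$ and small $\s$, the event has probability at least $c\s^3$.

On this event, $x'$ has smaller power than $x$ precisely on
$$\big\{y\colon2p\cdot(y-x)>1+\s(U-U')|p|^2\big\}.$$
As $\delta,\s\to0$, the boundary of this half-space converges to the plane that cuts off $C^+$. All other relevant walls converge to those of the fixed tessellation. The vertices of $\mathcal S$ are transversal intersections of these planes. So, for small $\delta$ and $\s$, the star of $x'$ is within distance $h_0$ of $\mathcal S$. Its measured star is then observed and is within distance $2h_0$ of $\mathcal S$, provided that $B_r(o)$ lies in the window. In that case the test rejects.

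For $n\ge C$, the window contains at least $cn^3$ disjoint translates of $B_r(o)$. The corresponding events are independent, which completes the proof.
\end{proof}

\subsection{The lower bound for arbitrary tests}
Lemma \ref{two_lem} shows that one weight changes the law of the outcome by order $\s^2$. To treat arbitrary tests, we show that most of this change is a small relative change of the likelihood. Such changes cancel between distant generators. Put
$$H_D:=\min\big\{|\Delta_D|,\ \Delta_D^2/L_D(0)\big\},$$
with $H_D:=|\Delta_D|$ if $L_D(0)=0$. We state the key estimate now and prove it in Section \ref{hel_sec}.

\begin{proposition}[Third-order bound]
\label{hel_prop}
For all $\theta\in[0,1]$, $z\in\Z^3$ and $\ell\ge2$,
$$\E^\theta\Big[\one\{N_z\le\ell\}\int_{\DD_z}H_D\,\nu(\d D)\Big]\le C\ell^C\s^3\log^2(2/\s).$$
\end{proposition}

\begin{proof}[Proof of Theorem \ref{opt_thm}, part (2)]
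We may assume that $\s n\le1$. Put $\ell:=2(\log n)^2$ and denote the right-hand side in Proposition \ref{hel_prop} by $H$. We apply Lemma \ref{int_lem} to $F=\one_A$ and fix $\theta<1$. By Lemma \ref{loc_lem} and \eqref{mass_eq}, the terms with $N_z>\ell$ or with $z\notin Z_n:=\Z^3\cap[-n,2n]^3$ contribute at most $C/n$ in total.

For $D\in\DD_z$, set $\psi_z(D,\omega):=\Delta_D/L_D(0)$ if $N_z\le\ell$ and $0<|\Delta_D|\le L_D(0)$. In all other cases, set $\psi_z(D,\omega):=0$. On $\{N_z\le\ell\}$, we have
$$|\Delta_D-\psi_zL_D(0)|\le H_D\qquad\text{and}\qquad\psi_z^2L_D(0)\le H_D.$$
So replacing $\Delta_D$ by $\psi_zL_D(0)$ in the remaining terms costs at most $Cn^3H$.

For an inactive generator $x$ of $\omega$ with a nonempty cell, let $D(x)$ be the outcome of inserting $x$ into $\omega\setminus\{x\}$, formed with the actual measured vertices of its cell. Summing over these generators, define
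$$\Psi_z:=\frac1{1-\theta}\sum_x\psi_z\big(D(x),\omega\setminus\{x\}\big),\qquad\Psi_z':=\int_{\DD_z}\psi_z(D,\omega)L_D(0)\,\nu(\d D).$$
The inactive generators form a Poisson process of intensity $1-\theta$. Hence, by the Mecke formula,
$$\E^\theta\big[\Psi_zF(\KK_n)\big]=\E^\theta\int_{\DD_z}\psi_z(D,\omega)L_D(0)F(\KK_n^D)\,\nu(\d D).$$
It therefore remains to bound
\begin{equation}
\label{main_eq}
\E^\theta\Big[F(\KK_n)\sum_{z\in Z_n}(\Psi_z-\Psi_z')\Big].
\end{equation}
Taking $F=1$ in the Mecke identity shows that $\Psi_z-\Psi_z'$ is centered. By Lemma \ref{loc_lem}, it is determined by the marked generators in $B_{101\ell}(z)$ and the noise attached to their quadruples. Thus, summands at distance more than $202\ell$ are independent.

If $x$ contributes to $\Psi_z$, then $x\in B_{2R}(z)$ for $R=R_z(\omega\setminus\{x\})$, and this ball contains at most $\ell$ other generators. Considering a contributing $x$ with the largest $R$, we see that $\Psi_z$ has at most $\ell+1$ nonzero terms. The Cauchy--Schwarz inequality, the Mecke formula and \eqref{mass_eq} now give
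$$\E^\theta[\Psi_z^2]\le\frac{(\ell+1)H}{1-\theta},\qquad\E^\theta[(\Psi_z')^2]\le C\ell^3H.$$
So \eqref{main_eq} is at most $C\ell^3(n^3H/(1-\theta))^{1/2}$ in absolute value. Integrating over $\theta$, we arrive at
$$\big|\P_\s(\KK_n\in A)-\P_0(\KK_n\in A)\big|\le C\big(n^3H+\ell^3\sqrt{n^3H}+1/n\big).$$
Finally, $\log(2/\s)=\log n+\log(2/(\s n))$ and $\s n\le1$, so that $n^3H\le C\ell^C(\s n)^2$.
\end{proof}

\subsection{Proof of Proposition \ref{hel_prop}}
\label{hel_sec}
The proof has three ingredients. First, $L_D$ is close to a quadratic polynomial unless some of the spheres in \eqref{bool_eq} are nearly tangent. Second, by convexity, the quadratic coefficient must be small whenever $L_D(0)$ is small. Third, near-tangencies are rare.

Let $y_1,\dots,y_k$ be affinely independent, where $k\le3$, and let $t_1,\dots,t_k\in\R$. There is a unique point $y_*$ in the affine hull of the $y_i$ and a unique $T\in\R$ such that
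\begin{equation}
\label{T_eq}
t_i=|y_i-y_*|^2+T\qquad\text{for }i\le k.
\end{equation}
The spheres with centers $y_i$ and squared radii $t_i+w$ meet in the sphere with center $y_*$ and squared radius $T+w$ inside the flat through $y_*$ orthogonal to this hull. They do not meet if $T+w<0$. Write $T_1\ge T_2\ge T_3$ for the values of $T$ belonging to the first one, two and three points. Taking $t_i=t(y_i)$, we define functions of one, two and three points by
$$g_1:=\jb{T_1}^{-3/2},\qquad g_2:=\jb{T_1}^{-1/2}\jb{T_2}^{-1},\qquad g_3:=\big(\jb{T_1}\jb{T_2}\jb{T_3}\big)^{-1/2}.$$
We set $g_k:=0$ if the points are affinely dependent or if $T_k<-1$. Finally, put
$$\Theta_D:=\sum_{k=1}^3\ \sum_{y_1,\dots,y_k\in Y_D}g_k(y_1,\dots,y_k)>0.$$

\begin{lemma}[Quadratic approximation]
\label{tay_lem}
For each $D\in\DD_z$, there is a polynomial $Q$ of degree at most $2$ such that
$$|L_D(w)-Q(w)|\le CN_z^C\Theta_D(|w|+\s)^3\qquad\text{for }|w|\le1.$$
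\end{lemma}

\begin{proof}
By \eqref{dec_eq}, it suffices to approximate $V(T_1+w)$, where $V=V_{y_1}$ and $T_1=t(y_1)$. We may assume that $G_{y_1}$ has interior points.

For a facet $f$ of $G_{y_1}$, let $h_f$ be the signed distance of its plane from $y_1$. Let $V_f(s)$ be the area of $f\cap B_{\sqrt s}(y_1)$, and let $\alpha_f(s)\le2\pi$ be the total angle of the arcs $f\cap\partial B_{\sqrt s}(y_1)$. Then $V_f'=\alpha_f/2$ almost everywhere. The divergence theorem for the field $x-y_1$ gives $2sV'(s)=3V(s)-\sum_fh_fV_f(s)$. So $V'$ is locally absolutely continuous on $(0,\infty)$, with
\begin{equation}
\label{V2_eq}
V''(s)=\frac{V'(s)}{2s}-\sum_f\frac{h_f\alpha_f(s)}{4s}.
\end{equation}
We use this version of $V''$ at every $s>0$. We have $0\le V'(s)\le2\pi\sqrt s$, and $\alpha_f(s)=0$ unless $|h_f|\le\sqrt s$. Hence, $|V''(s)|\le CN_z^Cs^{-1/2}$.

If $T_1\le\s$, we take $Q=0$. Indeed, $V(T_1+w)\le C(|w|+\s)^{3/2}\le Cg_1(y_1)(|w|+\s)^3$.

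If $T_1>\s$, we take the second-order Taylor polynomial of $V$ at $T_1$. For $|w|>T_1/2$, the bounds above show that both $V(T_1+w)$ and $|Q(w)|$ are at most $CN_z^CT_1^{-3/2}|w|^3$. It remains to prove that
\begin{equation}
\label{osc_eq}
|V''(T_1+w)-V''(T_1)|\le CN_z^C\Theta_D(|w|+\s)\qquad\text{for }|w|\le\min\{1,T_1/2\}.
\end{equation}
In this range, only facets with $h_f^2\le2T_1$ matter. By \eqref{V2_eq}, the left-hand side of \eqref{osc_eq} is at most
\begin{equation}
\label{osc2_eq}
CN_z^CT_1^{-3/2}|w|+CT_1^{-1/2}\sum_f|\alpha_f(T_1+w)-\alpha_f(T_1)|.
\end{equation}

Each facet $f$ lies in a plane $\{a_{y_1}=a_{y_2}\}$ with $y_2\in Y_D$, and the relevant circle in this plane has squared radius $T_2+w$. If $T_2<-1$, both angles vanish. Suppose that $T_2\ge-1$. If $\jb{T_2}\le4(|w|+\s)$, then the difference of the angles is at most $8\pi(|w|+\s)/\jb{T_2}$, which is accounted for by $g_2$. Otherwise, $|T_2|>4|w|+3\s$. For negative $T_2$, both angles vanish again, so we may assume that $T_2>4|w|+3\s$.

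Each edge of $f$ lies on a line $\{a_{y_1}=a_{y_2}=a_{y_3}\}$ with affinely independent $y_1,y_2,y_3\in Y_D$. This line has distance $d=\sqrt{T_2-T_3}$ from the center of the circle. It cuts off an arc of half-angle
$$\chi(w)=\arctan\big(\sqrt{(T_3+w)_+}/d\big),$$
which is constant if $d=0$ or $T_3<-1$. The change of $\alpha_f$ is at most twice the sum, over the edges of $f$, of $|\chi(w)-\chi(0)|$. The derivative of $b\mapsto\arctan(b/d)$ is at most $(d^2+b^2)^{-1/2}$, and $d^2+b^2\ge T_2/2$ in the relevant range. Moreover,
$$\big|\sqrt{(T_3+w)_+}-\sqrt{(T_3)_+}\big|\le C(|w|+\s)\jb{T_3}^{-1/2},$$
as one sees by distinguishing whether $|T_3|\le|w|+\s$. Thus,
$$|\chi(w)-\chi(0)|\le C(|w|+\s)\jb{T_2}^{-1/2}\jb{T_3}^{-1/2},$$
which is accounted for by $g_3$. Inserting these bounds in \eqref{osc2_eq} proves \eqref{osc_eq}.
\end{proof}

Smoothness alone does not suffice. If $L_D(w)=w^2$, then $H_D$ is of order $\s^2$. The next lemma rules out this behavior.

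\begin{lemma}[Convexity bound]
\label{conv_lem}
For each $D\in\DD_z$, we have $H_D\le CN_z^C\Theta_D\s^3+C\s^4L_D(0)$.
\end{lemma}

\begin{proof}
Write $L=L_D$, which is continuous by \eqref{dec_eq}. We first show that for every $r>0$,
\begin{equation}
\label{side_eq}
\min\Big\{\int_{-r}^0L(w)\,\d w,\ \int_0^rL(w)\,\d w\Big\}\le2rL(0).
\end{equation}
In the variables $(x,s)=(x,|x|^2-w)$, the constraints in \eqref{bool_eq} are affine, so they define a convex set $\Pi\subseteq\R^4$. The finite quantity $\Phi(u):=\int_{-\infty}^uL(w)\,\d w$ is the volume of the section at height $u$ of the convex set
$$\{(x,s,u)\colon(x,s)\in\Pi,\ |x|^2-s\le u\}.$$
By the Brunn--Minkowski inequality, $\Phi^{1/4}$ is concave where it is positive.

If $\Phi(0)\le rL(0)$, then the first integral in \eqref{side_eq} is at most $rL(0)$. Otherwise, $v:=rL(0)/\Phi(0)<1$, and concavity gives $\Phi(r)\le\Phi(0)(1+v/4)^4\le\Phi(0)(1+2v)$. Then the second integral is at most $2rL(0)$. This proves \eqref{side_eq}.

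Let $b:=CN_z^C\Theta_D$ be the factor from Lemma \ref{tay_lem}, and let $q_2$ be the quadratic coefficient of $Q$. Take $r\in[\s,1]$. By \eqref{side_eq}, the mean of $|Q|$ over $[-r,0]$ or over $[0,r]$ is at most $2L(0)+8br^3$. All norms on polynomials of degree at most $2$ are equivalent, so $|q_2|r^2\le C(L(0)+br^3)$. Since $\E U=0$,
$$|\Delta_D|\le|q_2|\s^2+9b\s^3\le C\s^2\big(L(0)r^{-2}+br\big).$$
If $L(0)\le b\s^3$, then $r=\s$ gives $|\Delta_D|\le Cb\s^3$. If $b\s^3<L(0)\le b$, then $r=(L(0)/b)^{1/3}$ gives $\Delta_D^2/L(0)\le Cb\s^4/r\le Cb\s^3$. If $L(0)>b$, then $r=1$ gives $\Delta_D^2/L(0)\le C\s^4L(0)$.
\end{proof}

\begin{lemma}[Near-tangencies]
\label{tan_lem}
Let $\ell\ge2$, and let $\mu_\ell$ be the restriction of $\mu$ to $\{y\in B_{7\ell}(o)\colon t(y)\le2\ell^2\}$. Then, for $k\le3$ and all $\theta\in[0,1]$,
$$\E^\theta\int g_k\,\d\mu_\ell^{\otimes k}\le C\ell^C\log^2(2/\s).$$
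\end{lemma}

\begin{proof}
Each $y_i$ is a vertex or an interior point of an edge. Let $I_i$ index its four or three generators. There are finitely many ways in which these index sets can overlap, and we fix one of them. Two distinct points share at most three generators, and three affinely independent points share at most two.

We apply the multivariate Mecke formula to the generators involved and drop the condition that no other generator has smaller power. By \eqref{leray_eq}, it suffices to bound
\begin{equation}
\label{kr_eq}
\int g_k\prod_{i\le k}\Big(J_i\prod_{j\in I_i}\delta\big(|y_i-x_j|^2-w_j-t_i\big)\Big)\,\d x\,\d y\,\d t
\end{equation}
uniformly over weights $w_j\in[-\s,\s]$. The domain consists of affinely independent $y_i\in B_{7\ell}(o)$, with $t_i\le2\ell^2$, $T_k\ge-1$ and $J_i>0$.

We want to integrate over the $x_j$ first. Put $k_j:=\#\{i\colon j\in I_i\}$. The constraints define a manifold of dimension $4k+\sum_j(3-k_j)$. They form a submersion in $x$ unless some $x_j$ lies in the affine hull of $\{y_i\colon j\in I_i\}$. In that case, the value $T$ of this subfamily equals $-w_j$, which confines $(y,t)$ to a hypersurface. Every fiber over $(y,t)$ has dimension at most $\sum_j(3-k_j)$. So the exceptional set is semialgebraic of lower dimension, and it is a null set.

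The integral over $x_j$ extends over a sphere, a circle or a pair of points. Put $l_{ii'}:=|y_i-y_{i'}|$ and, for $k=3$, put $A:=|(y_2-y_1)\times(y_3-y_1)|$. When it is nonzero, the total mass of the $x_j$-integral is
\begin{equation}
\label{mass3_eq}
2\pi\sqrt{t_i+w_j}\le C\ell\quad(k_j=1),\qquad\frac\pi{2l_{ii'}}\quad(k_j=2),\qquad\frac1{4Ab_j}\quad(k_j=3).
\end{equation}
Here, $i$ and $i'$ are the indices with $j\in I_i$ and $j\in I_{i'}$, and $b_j:=\sqrt{T_3+w_j}$. The generators in $I_i$ lie within distance $\jb{t_i}^{1/2}$ of $y_i$. Hence, $J_i\le C\ell\jb{t_i}\le C\ell^3$. In particular, $J_1$ absorbs a factor $\jb{T_1}^{-1}$ or $\jb{T_1}^{-1/2}$ at the cost of a power of $\ell$.

\medskip
\noindent\textbf{Case $k=1$.} The integral \eqref{kr_eq} is at most $C\ell^C\int_{-1}^{2\ell^2}\jb t^{-1/2}\,\d t\le C\ell^C$.

\medskip
\noindent\textbf{Case $k=2$.} We use \eqref{T_eq} to pass from $(t_1,t_2)$ to $(y_*,T_2)$. The Jacobian is $2l_{12}$, and $|y_*-y_1|\le2\ell$ on the domain. At most three generators are shared. So \eqref{kr_eq} is at most
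$$C\ell^C\int_{B_{7\ell}(o)^2}l_{12}^{-2}\,\d y\int_{-1}^{2\ell^2}\jb{T_2}^{-1}\,\d T_2\le C\ell^C\log(2/\s).$$

\medskip
\noindent\textbf{Case $k=3$.} Let $n_0\le2$ generators be shared by all three points, and let $n_{ii'}$ be shared by $y_i$ and $y_{i'}$ only. If $n_0=2$, then the two common generators satisfy $|x_j-x_{j'}|\le b_j+b_{j'}$. So $J_2\le C\ell^2(b_j+b_{j'})$, and
$$\frac{J_2}{b_jb_{j'}}\le C\ell^2\Big(\frac1{b_j}+\frac1{b_{j'}}\Big).$$
Thus, whatever the value of $n_0$, each resulting term contains at most one factor $1/b_j$.

We pass from $(t_1,t_2,t_3)$ to $(y_*,T_3)$, with Jacobian $4A$. Again, $|y_*-y_1|\le2\ell$. If $s$ is the signed distance of $y_*$ from the line through $y_1$ and $y_2$, then $T_2=T_3+s^2$. Since $|T_3+s^2|\ge(|s|-\sqrt{(-T_3)_+})^2$, we have
$$\int_{-2\ell}^{2\ell}\jb{T_3+s^2}^{-1/2}\,\d s\le C\ell\log(2/\s).$$
Since $\jb{T_3}\ge\max\{\s,T_3+w_j\}$, we also have
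$$\int_{-1}^{2\ell^2}\jb{T_3}^{-1/2}\Big(1+\frac{\one\{T_3+w_j>0\}}{\sqrt{|T_3+w_j|}}\Big)\,\d T_3\le C\ell\log(2/\s).$$
By \eqref{mass3_eq}, it remains to show that
\begin{equation}
\label{y_eq}
\int_{B_{7\ell}(o)^3}A^{1-n_0}\,l_{12}^{-n_{12}}l_{13}^{-n_{13}}l_{23}^{-n_{23}}\,\d y\le C\ell^C.
\end{equation}
We have $n_0+n_{ii'}\le3$ and $n_0+n_{ii'}+n_{ii''}\le4$. Up to permutation, the triple $(n_{12},n_{13},n_{23})$ is therefore bounded by $(1,1,1)$ if $n_0=2$, by $(2,1,1)$ if $n_0=1$, and by $(3,1,1)$ or $(2,2,2)$ if $n_0=0$. Now use $l_{ii'}\le C\ell$, $A\le C\ell\, l_{ii'}$ and $A^2\le C\ell\, l_{12}l_{13}l_{23}$. In every case, the integrand in \eqref{y_eq} is at most $C\ell^C/(A\,l_{12}l_{13}l_{23})$.

Let $(u,\rho)$ be the axial and radial coordinates of $y_3$ with respect to the line through $y_1$ and $y_2$. Then $A=l_{12}\rho$, so that
$$\int\frac{\d y_3}{A\,l_{12}l_{13}l_{23}}\le\frac{2\pi}{l_{12}^2}\int_{l_{13}\le14\ell}\frac{\d u\,\d\rho}{l_{13}l_{23}}\le\frac C{l_{12}^2}\log\frac{C\ell}{l_{12}}.$$
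Integrating over $y_1$ and $y_2$ proves \eqref{y_eq}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{hel_prop}]
By stationarity, we may take $z=o$. On $\{N_o\le\ell\}$, Lemma \ref{loc_lem} gives $t\le2\ell^2$ on $B_{7R_o}(o)\subseteq B_{7\ell}(o)$. On this event, Lemmas \ref{conv_lem} and \ref{size_lem} and the bound \eqref{mass_eq} yield
$$\int_{\DD_o}H_D\,\nu(\d D)\le C\ell^C\s^3\sum_{k=1}^3\int g_k\,\d\mu_\ell^{\otimes k}+C\ell^3\s^4.$$
Taking expectations and applying Lemma \ref{tan_lem} concludes the proof.
\end{proof}

\end{document}
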